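# On the Acyclicity of Adaptive Lasso DAG Estimates at a Finite Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** NOTEARS with adaptive Lasso (NOTEARS-AL) is designed to learn a directed acyclic graph (DAG) without thresholding. Every run stops at a finite acyclicity penalty $\frac\rho2h^2+\alpha h$, so we ask when the unthresholded output is acyclic at all. For the ordinary Lasso, we show that every nonzero stationary point contains a cycle. For the adaptive Lasso, we consider linear models of fixed dimension $d\ge4$ with equal noise variances and bounded, arbitrarily weak edges, and we take both stages to be globally minimized. Put $\mu=\alpha+\rho^{1/3}$. With infinite data, the worst-case error of the first stage is of order exactly $\mu^{-1/4}$. The Lasso level needed to guarantee a DAG is of order exactly $\mu^{-\min\{\gamma,(1+\gamma)/4\}}$, where $\gamma$ is the weight exponent. Neither exponent depends on $d$, and the upper bounds extend to finite samples. We also find the exact constant at which the first stage, with infinite data, reverses a single weak covered edge. Finally, with a likelihood first stage, $\gamma>1$ and a suitable Lasso level, any fixed $\alpha>0$ gives both asymptotic acyclicity, uniformly over the models, and the oracle properties.

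## I. Introduction

A Bayesian network describes a joint distribution through a DAG, and learning this graph from observations is a combinatorial problem. NOTEARS [2] makes it continuous by writing acyclicity as $h(W)=\operatorname{tr}e^{W\circ W}-d=0$ and minimizing a sequence of augmented Lagrangians. The last iterate still has small cycle-closing entries, which are removed by a fixed threshold.

Xu et al. [1] observed that a threshold also removes weak true edges. Their method, NOTEARS-AL, first computes a least-squares pilot and then uses it to weight an adaptive Lasso [3]. They evaluate it on edge weights that have no gap around zero.

Once the threshold is gone, the estimator alone must produce a DAG. Its pilot is computed at a finite penalty and is generally cyclic. Moreover, $h$ hardly detects cycles of weak edges. A $d$-cycle with weights $\epsilon$ is at distance $\epsilon$ from the DAGs, but has $h\asymp\epsilon^{2d}$. This leads to our question: *how large must the two penalties be for the unthresholded output to be a DAG when true edges may be arbitrarily weak?*

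The $d$-cycle suggests exponents that deteriorate with $d$. We show that under equal noise variances they do not, and that cycles of length four already give the worst case. Our contributions are as follows. Items 2–5 assume equal noise variances, bounded weights, fixed $d$ and global minimization.

1. On any data, a Lasso with symmetric positive weights has no nonzero acyclic stationary point. This explains, in every dimension, the two-node experiment that motivates [1].
2. The pilot has error $O(\mu^{-1/4}+n^{-1/4})$ in probability, with no minimum edge strength. The first term is sharp for $d\ge4$, and it equals $\rho^{-1/12}$ when $\alpha=0$.
3. For $d\ge4$ and infinite data, we determine up to constants the Lasso level that guarantees acyclicity, for every $\gamma>0$. The upper bound also covers finite samples and excludes all false and reversed edges.
4. With infinite data, the pilot reverses a single weak covered edge below an explicit critical weight. The bias favors long directed paths.
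5. With a likelihood pilot and $\gamma>1$, the acyclicity penalty need not grow at all.

Section II fixes the setting and reviews earlier work. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The proofs are in Section VI.

## II. Related Works

### A. The Linear Model

The rows of $\mathbb X\in\mathbb R^{n\times d}$ are independent copies of $X=XW^*+N$. The entries of $N$ are i.i.d. with mean zero, variance one and finite fourth moment. Another common variance only rescales the tuning parameters. The matrix $W^*$ belongs to $\mathcal W_b$, the set of DAG adjacency matrices with entries in $[-b,b]$.

All candidate matrices $W$ have zero diagonal, and $\|\cdot\|$ is the Frobenius norm. We write

$$B=(I-W^*)^{-1},\qquad \Sigma=B^\top B,\qquad S=\tfrac1n\mathbb X^\top\mathbb X,\qquad \eta=\|S-\Sigma\|,$$

$$\Theta(W)=(I-W)(I-W)^\top,\qquad \Theta^*=\Theta(W^*)=\Sigma^{-1}.$$

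Then $\eta=O_p(n^{-1/2})$ uniformly over $\mathcal W_b$. By infinite data we mean $S=\Sigma$. The least-squares loss and its negative gradient are

$$\ell(W)=\tfrac12\operatorname{tr}\big(S\,\Theta(W)\big),\qquad R(W)=S(I-W).$$

Unless stated otherwise, constants depend only on $d$, $b$ and $\gamma$, and $C$ may change from line to line.

### B. NOTEARS-AL at a Finite Penalty

For $\rho,\alpha\ge0$, not both zero, let

$$P(x)=\tfrac\rho2x^2+\alpha x,\qquad \mu=\alpha+\rho^{1/3},\qquad t=\mu^{-1/4}.$$

A *pilot* $\widetilde W$ is a global minimizer of

$$F(W)=\ell(W)+P(h(W)).\tag{1}$$

Given $\lambda>0$ and $c_{ij}=|\widetilde w_{ij}|^{-\gamma}$, the *second stage* minimizes

$$\ell(W)+\lambda\sum_{i\ne j}c_{ij}|w_{ij}|+P_2(h(W)).\tag{2}$$

An infinite weight forces $w_{ij}=0$. The penalty $P_2$ has the same form as $P$, with arbitrary nonnegative coefficients. When $S\succ0$, let $\widehat W$ denote the unique minimizer of the convex problem obtained by deleting $P_2$ from (2).

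### C. Earlier Analyses

The closest works are [4], [5]. They show that $\nabla h$ vanishes on DAGs, so that the usual constraint qualifications fail. Ng et al. [5] also prove that limit points are acyclic as $\rho\to\infty$, without a rate. The penalty path is analyzed for two nodes in [8]. The high-order vanishing of smooth constraints is studied in [11], and [10] changes the constraint to obtain exact zeros. Thresholds and nonconvex sparsity penalties are compared empirically in [7].

On the statistical side, [9] gives finite-sample guarantees under the exact constraint $h=0$ and a minimum signal condition. The adaptive Lasso with a known ordering is treated in [15]. Equal variances identify the DAG [12], [13], and the sample size needed under a minimum edge strength is studied in [14]. GOLEM [6] combines the Gaussian likelihood with a soft acyclicity penalty. We know of no earlier sharp finite-penalty guarantee that allows arbitrarily weak edges.

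**Remark.** The oracle theorem of [1] keeps $\rho$ and $\alpha$ fixed and asks that $\sqrt n\lambda_nc_{ij}\to\infty$ on absent edges. More is needed. For two nodes with $w^*_{12}=1$, a stationary point with $w_{21}=0$ requires $\lambda_nc_{21}\ge|S_{12}|$, and $S_{12}\to1$.

## III. The Main Results

### A. The Ordinary Lasso

**Theorem 1** (Symmetric Weights). *For any data, any $\lambda>0$ and any weights $c_{ij}=c_{ji}\in(0,\infty)$, every nonzero stationary point of (2) contains a directed cycle.*

Thus no tuning lets $\ell_1$-penalized NOTEARS dispense with its threshold. The adaptive Lasso can succeed only because its weights are asymmetric.

### B. The Error of the Pilot

**Theorem 2** (Dimension-Free Exponent). *There is $C$ such that, if $W^*\in\mathcal W_b$ and $r:=t+\eta^{1/2}\le1/C$, then every pilot satisfies*

$$\|\widetilde W-W^*\|\le Cr,\qquad \|\Theta(\widetilde W)-\Theta^*\|\le Cr^2,\qquad h(\widetilde W)^{1/2}\le Cr^4.$$

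*Moreover, if $\eta\le1/C$, every $W$ with $\ell(W)\le\ell(W^*)$ satisfies $\|W-W^*\|\le C\big(h(W)^{1/8}+\eta^{1/2}\big)$.*

The only property of the pilot used here and in Theorem 3 is $F(\widetilde W)\le F(W^*)$.

### C. The Critical Lasso Level

Define

$$\kappa=\min\Big\{\gamma,\ \frac{1+\gamma}4\Big\}.$$

**Theorem 3** (Exact Acyclicity). *There are $C_0$ and $C$ with the following property. Let $W^*\in\mathcal W_b$, $r=t+\eta^{1/2}\le1/C$ and*

$$C_0\,r^{4\kappa}\le\lambda\le1.$$

*Then, for every pilot, $\widehat W$ is the unique global minimizer of (2). Every edge of $\widehat W$ is an edge of $W^*$, and $\|\widehat W-W^*\|\le C\lambda^{1/(1+\gamma)}$.*

In particular, the output is a DAG, and it contains every true edge stronger than $C\lambda^{1/(1+\gamma)}$. It can be computed by $d$ ordinary Lasso regressions.

**Theorem 4** (Sharpness). *Let $d\ge4$, $\gamma>0$ and $S=\Sigma$. There is $C$ such that the following hold whenever $\mu\ge C$.*

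*(a) For some $W^*\in\mathcal W_1$, every pilot satisfies $\|\widetilde W-W^*\|\ge t/C$.*

*(b) For some $W^*\in\mathcal W_1$, every pilot and every $0<\lambda\le\mu^{-\kappa}/C$, all stationary points of (2) contain a directed cycle, whatever $P_2$ is.*

With infinite data, the critical level is therefore $\lambda\asymp\mu^{-\kappa}$. For $\gamma<1/3$ the obstruction is the reverse of a strong edge. For $\gamma\ge1/3$ it is a square of four weak edges.

### D. Reversal of a Weak Edge

One weak edge can already cause an error of order $t$. Put $\beta=\rho^{1/3}/\mu\in[0,1]$ and

$$\bar P(x)=t^{-4}P(t^8x)=\tfrac{\beta^3}2x^2+(1-\beta)x,\qquad \psi(\Gamma)=\max_{x\ge0}\big\{\sqrt{\Gamma x}-\bar P(x)\big\}.$$

For a DAG matrix $W$, write $k\leadsto l$ if it has a directed path of positive length from $k$ to $l$. Define

$$\Gamma(W)=\sum_{k\leadsto l}\frac{[(I-W)^{-1}]_{kl}^2}{[e^{W\circ W}]_{kl}}.$$

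If the skeleton is a forest, this is the sum of $(\text{length})!$ over all directed paths.

Fix a DAG matrix $W_0$ and two vertices $i\ne j$ with the same parents. An edge added between them is *covered* in the sense of [17]. With $E_{ij}$ the matrix unit, let

$$\Gamma_+=\lim_{\epsilon\to0}\Gamma(W_0+\epsilon E_{ij}),\qquad \Gamma_-=\lim_{\epsilon\to0}\Gamma(W_0+\epsilon E_{ji}).$$

**Theorem 5** (Critical Weight). *Let $W^*=W_0+utE_{ij}$ with $u\ne0$ fixed. Let $S=\Sigma$, and let $\mu\to\infty$ with $\beta$ fixed. If*

$$u^4<2\big[\psi(\Gamma_-)-\psi(\Gamma_+)\big],$$

*then every pilot reverses the edge: $\widetilde w_{ji}=ut+o(t)$ and $\widetilde w_{ij}=O(t^3)$. Under the opposite strict inequality, $\widetilde w_{ij}=ut+o(t)$ and $\widetilde w_{ji}=O(t^3)$.*

Each directed path offers a back edge that lowers the loss at little cost in $h$. The pilot therefore gains by creating long paths. Thresholding cannot repair this, because the false direction has the larger coefficient.

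### E. A Fixed Penalty with a Likelihood Pilot

The proofs trace the term $\mu^{-1/4}$ to a log-determinant that least squares omits. Restoring it, as GOLEM [6] does, gives the following procedure.

> **Algorithm 1.** Adaptive Lasso with a likelihood pilot.
>
> **Step 1.** For a fixed $\alpha>0$, let $\widetilde W$ be a global minimizer of $\frac d2\log\ell(W)-\log|\det(I-W)|+\alpha h(W)$.
>
> **Step 2.** Set $c_{ij}=|\widetilde w_{ij}|^{-\gamma}$ and return the convex solution $\widehat W$.

**Theorem 6** (Oracle Properties). *Let constants depend also on $\alpha$. If $W^*\in\mathcal W_b$ and $\eta\le1/C$, then Step 1 has a minimizer, and every minimizer satisfies $\|\widetilde W-W^*\|\le C\eta^{1/2}$. Suppose further that $\gamma>1$, $n^{(1+\gamma)/4}\lambda_n\to\infty$ and $\sqrt n\lambda_n\to0$. Then:*

- *(Uniform acyclicity) With probability tending to one uniformly over $\mathcal W_b$, the graph of $\widehat W$ is a subgraph of the true DAG.*
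- *(Sparsity) For each fixed $W^*$, the two graphs are equal with probability tending to one.*
- *(Asymptotic normality) For each fixed $W^*$ and each vertex $j$ with parent set $J\ne\emptyset$, $\sqrt n(\widehat W_{Jj}-W^*_{Jj})\xrightarrow{d}\mathcal N(0,\Sigma_{JJ}^{-1})$.*

No estimator improves on the uniform rate $n^{-1/4}$ under Gaussian noise. Indeed, the models $1\to2$ and $2\to1$ with weight $\epsilon$ have Kullback–Leibler divergence $\epsilon^4/2$; compare [14].

## IV. Examples

The numbers below are evaluations of our formulas, not simulations. Take $\alpha=0$, so that $t=\rho^{-1/12}$ and $\psi(\Gamma)=\frac32(\Gamma/4)^{2/3}$.

### A. The Usual Weight Exponents

For $\gamma=\frac12$, $1$ and $2$, the critical Lasso levels are of order $\rho^{-1/8}$, $\rho^{-1/6}$ and $\rho^{-1/4}$. Halving the worst-case error of the pilot requires multiplying $\rho$ by about $2^{12}$.

### B. A Weak Edge at the Root of a Path

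Let $W_0$ consist of a path $1\to\dots\to k$ and an isolated vertex $0$. Add the weak edge $1\to0$. Reversing it lengthens the path, and Theorem 5 gives the following.

| $k$ | $\Gamma_+$ | $\Gamma_-$ | Critical weight | Leading term at $\rho=10^{16}$ |
|---|---|---|---|---|
| 2 | 2 | 4 | $1.03\,\rho^{-1/12}$ | 0.048 |
| 6 | 200 | 1072 | $3.03\,\rho^{-1/12}$ | 0.14 |

The value $10^{16}$ is the customary upper limit for $\rho$ [4], [5]. These weights are comparable to the threshold $0.1$ that NOTEARS-AL was introduced to avoid.

## V. Conclusion

At a finite acyclicity penalty, the ordinary Lasso never returns a nonempty DAG. In the equal-variance model, the adaptive Lasso guarantees a DAG once its level passes a critical order, whose exponent is the same for all $d\ge4$. A likelihood pilot removes the need for a growing acyclicity penalty.

Our constants depend on $d$ and are not optimized. Theorems 2–6 also assume that the nonconvex first stage is solved well, and we do not show that a gradient method achieves this.

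## VI. Proof of Theorems

### A. Preliminary Lemmas

**Lemma 1.** *An acyclic $W$ is stationary for (2) if and only if*

$$R_{ij}(W)\in\lambda c_{ij}\,\partial|w_{ij}|\qquad\text{for all }i\ne j\text{ with }c_{ij}<\infty.\tag{3}$$

*If $S\succ0$, such a $W$ equals $\widehat W$. If $\widehat W$ is acyclic, it is the unique global minimizer of (2).*

*Proof.* The smooth function $h\ge0$ vanishes on DAGs, so its gradient vanishes there [4], [5]. This gives (3), which is the optimality condition of the convex problem. The last claim holds because $P_2(h)\ge0$, with equality on DAGs. ∎

For a simple directed cycle $\zeta$, let $|\zeta|$ be its length and $w_\zeta$ the product of its weights. Put $z=\max_\zeta|w_\zeta|$.

**Lemma 2.** *We have $h(W)\ge\sum_\zeta w_\zeta^2/(|\zeta|-1)!$, and hence $z\le C\sqrt{h(W)}$. If $z\le1$, then for every vertex set $T$,*

$$h(W)=\sum_\zeta\frac{w_\zeta^2}{(|\zeta|-1)!}+O(z^4),\qquad \det(I-W_{TT})=1-\sum_{\zeta\subseteq T}w_\zeta+O(z^2).$$

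*Proof.* The function $h$ sums the squared weights of closed walks, with a factor $1/k!$ for length $k$. A cycle $\zeta$ supplies $|\zeta|$ closed walks of length $|\zeta|$. The edges of any other closed walk split into at least two cycles, and there are at most $d^k$ closed walks of length $k$. This proves the claims about $h$. By the Leibniz formula, the determinant is the sum of $\prod(-w_\zeta)$ over families of disjoint cycles in $T$. ∎

The next lemma is the reason that the exponents do not depend on $d$.

**Lemma 3.** *Let $W^*\in\mathcal W_b$ and $\delta\le1/C$. If $\|\Theta(W)-\Theta^*\|\le\delta$ and $h(W)\le\delta^2$, then $\|W-W^*\|\le C\sqrt\delta$.*

*Proof.* Label the vertices so that $W^*$ is upper triangular. The matrix $M=I-W$ is bounded because $MM^\top$ is. Fix $T=\{k,\dots,d\}$.

The rows of $I-W^*$ indexed by $T$ vanish outside $T$, so $\det\Theta^*_{TT}=1$. By Lemma 2, $\det M_{TT}=1+O(\delta)$, so $M_{TT}^{-1}$ is bounded. Put $V=M_{TT}^{-1}W_{T,T^c}$. Then

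$$1+O(\delta)=\det\Theta(W)_{TT}=(\det M_{TT})^2\det(I+VV^\top)\ge(1-C\delta)(1+\|V\|^2).$$

Hence $\|W_{T,T^c}\|\le C\sqrt\delta$. As $k$ varies, these blocks cover all entries of $W$ below the diagonal.

Let $U$ be the upper triangular part of $M$, including its unit diagonal, and put $Q=BU$. Then $QQ^\top=I+O(\sqrt\delta)$. The matrix $Q$ is bounded and unit upper triangular, so $Q^{-1}$ is too, and $Q^\top=Q^{-1}+O(\sqrt\delta)$. Comparing the entries below the diagonal gives $Q=I+O(\sqrt\delta)$. Thus $U=I-W^*+O(\sqrt\delta)$. ∎

### B. Proof of Theorem 1

Suppose that $W\ne0$ is acyclic and stationary. In a topological order, let $j$ be the first vertex that has a parent, and let $w$ be column $j$ of $W$.

Each parent $i$ of $j$ is a source, so column $i$ of $W$ is zero. Condition (3) at $(j,i)$ then gives $|S_{ij}|\le\lambda c_{ji}=\lambda c_{ij}$. Multiplying (3) at $(i,j)$ by $w_i$ and summing gives

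$$w^\top S_{\cdot j}-w^\top Sw=\lambda\sum_ic_{ij}|w_i|\ge w^\top S_{\cdot j}.$$

Since $S\succeq0$, this forces $Sw=0$. The left side is then zero, whereas the middle term is positive. This is a contradiction. ∎

### C. Proof of Theorem 2

Let $\ell(W)\le\ell(W^*)$. For small $\eta$ we have $S\succeq I/C$, so $W$ is bounded. Write $h=h(W)$ and $\Delta=\Theta(W)-\Theta^*$.

Suppose first that $h$ is below a small constant. Lemma 2 gives $\det(I-W)=1+O(\sqrt h)$. Define

$$D(\Theta)=\tfrac12\big[\operatorname{tr}(\Sigma\Theta)-d-\log\det(\Sigma\Theta)\big].$$

Since $\det\Sigma=1$, we have the standard relation between least squares and likelihood (cf. [6], [13]):

$$\ell(W)-\ell(W^*)=D(\Theta(W))+\log\det(I-W)+\tfrac12\operatorname{tr}\big((S-\Sigma)\Delta\big).\tag{4}$$

Here $D=\frac12\sum_k(x_k-1-\log x_k)$, where the $x_k$ are the eigenvalues of $\Sigma^{1/2}\Theta(W)\Sigma^{1/2}$. They are bounded, so $D\ge\|\Delta\|^2/C$. The last term of (4) is at most $\eta\|\Delta\|$ in absolute value. Young's inequality now gives

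$$\|\Delta\|^2/C\le\ell(W)-\ell(W^*)+C(\sqrt h+\eta^2).\tag{5}$$

Lemma 3 with $\delta=C(h^{1/4}+\eta)$ proves the last assertion of the theorem. If $h$ is not small, that assertion follows from boundedness.

Now let $W$ be a pilot, so that $P(h)\le\ell(W^*)-\ell(W)\le C$. Then $h$ is small when $\mu$ is large, and (5) gives

$$\|\Delta\|^2/C+P(h)\le C(\sqrt h+\eta^2).$$

Either $\sqrt h\le\eta^2$ or $P(h)\le C\sqrt h$. In the second case $\alpha\sqrt h\le C$ and $\rho h^{3/2}\le C$, so $\sqrt h\le C/\mu$. In both cases $\sqrt h\le Cr^4$, and therefore $\|\Delta\|\le Cr^2$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 3

By Theorem 2 and Lemma 1, it suffices to apply the next lemma with $m=4$. Its proof is a primal–dual witness argument [16].

**Lemma 4.** *Fix $L\ge1$ and $m\ge2$, and let constants depend on them. Suppose that $W^*\in\mathcal W_b$, $\eta\le r\le1/C$, $\|\widetilde W-W^*\|\le Lr$ and $h(\widetilde W)^{1/2}\le Lr^m$. If $C_0$ is large enough and $C_0r^{\min\{1+\gamma,m\gamma\}}\le\lambda\le1$, then*

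$$\operatorname{supp}\widehat W\subseteq\operatorname{supp}W^*,\qquad\|\widehat W-W^*\|\le C\lambda^{1/(1+\gamma)}.$$

*Proof.* Put $s=\lambda^{1/(1+\gamma)}$ and $\mathcal A=\operatorname{supp}W^*$. Taking $C_0$ large makes $r/s$ as small as we wish. The constants below do not depend on $C_0$. Since $\Sigma(I-W^*)=B^\top$,

$$R_{ij}(W)=B_{ji}+O(\eta+\|W-W^*\|).\tag{6}$$

Acyclicity gives $B_{ji}=0$ for $(i,j)\in\mathcal A$.

Let $V$ minimize the convex objective among matrices supported in $\mathcal A$. Let $W^\circ$ keep only the entries of $W^*$ with absolute value at least $s$. On these entries $|\widetilde w_{ij}|\ge s/2$, so $\lambda c_{ij}\le2^\gamma s$. By (6), $R_{ij}(W^\circ)=O(s)$ on $\mathcal A$. Comparing the objective at $V$ and at $W^\circ$ gives

$$0\ge\|V-W^\circ\|^2/C-Cs\|V-W^\circ\|.$$

Hence $\|V-W^*\|\le Cs$.

To prove $V=\widehat W$, it remains to show that $|R_{ij}(V)|\,|\widetilde w_{ij}|^\gamma\le\lambda$ for $(i,j)\notin\mathcal A$ with $i\ne j$. By (6), $|R_{ij}(V)|\le|B_{ji}|+Cs$.

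*Case $|B_{ji}|\le s$.* Since $|\widetilde w_{ij}|\le Lr$, the product is at most $Csr^\gamma=C\lambda(r/s)^\gamma$.

*Case $|B_{ji}|>s$.* The number $B_{ji}$ is the sum of the weights of at most $2^d$ directed paths from $j$ to $i$. One of them has absolute weight at least $2^{-d}|B_{ji}|$. Its weight in $\widetilde W$ differs by $O(r)$, so it is at least $2^{-d-1}|B_{ji}|$ in absolute value. The edge $(i,j)$ closes this path to a cycle, and Lemma 2 gives $|\widetilde w_{ij}|\le Cr^m/|B_{ji}|$. Therefore

$$|R_{ij}(V)|\,|\widetilde w_{ij}|^\gamma\le C|B_{ji}|^{1-\gamma}r^{m\gamma}.$$

For $\gamma\le1$, this is at most $Cr^{m\gamma}\le C\lambda/C_0$. For $\gamma>1$, it is at most $Cs^{1-\gamma}r^{2\gamma}=C\lambda(r/s)^{2\gamma}$.

Each of these bounds is below $\lambda$ when $C_0$ is large. ∎

### E. Proof of Theorem 4

We first record two facts that are also used for Theorem 5.

For $\Gamma>0$, the maximizer defining $\psi(\Gamma)$ is unique and positive. Write it as $\Gamma p^2$ with $p>0$, so that

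$$\psi(\Gamma)=\Gamma p-\bar P(\Gamma p^2).$$

Both $p$ and $\psi$ are continuous in $(\beta,\Gamma)$, and $\psi$ is strictly increasing in $\Gamma$.

Next, suppose that $S=\Sigma=B'^\top\operatorname{diag}(\omega)B'$, where $B'=(I-W')^{-1}$ and $W'$ is a DAG matrix. Then $R_{lk}(W')=\omega_kB'_{kl}$. Also, $w'_{lk}=0$ whenever $k\leadsto l$ in $W'$. Hence

$$\ell(W)=\ell(W')-\sum_{k\leadsto l}\omega_kB'_{kl}w_{lk}+\tfrac12\operatorname{tr}\big[(W-W')^\top\Sigma(W-W')\big].\tag{7}$$

It suffices to give examples on at most four vertices and add isolated vertices. Indeed, deleting nonzero entries incident to an isolated vertex lowers $\ell$ and does not raise $h$. Every pilot therefore vanishes on those entries, and so does $\widehat W$.

**The square.** Let $p$ correspond to $\Gamma=14$. It is bounded above and away from zero, uniformly in $\beta$. For a large constant $A$, put $\theta=6p/A^3\le A$ and

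$$w^*_{12}=w^*_{23}=w^*_{34}=At,\qquad w^*_{14}=\theta t.$$

Remainders may depend on $A$ and are uniform in $\beta$. The constants $C_1$ and $C_2$ do not depend on $A$.

*Step 1: two possibilities.* Once $W^*\in\mathcal W_1$, Theorem 2 gives $\|\widetilde W-W^*\|\le C_1t$. Its other two bounds give, for $i\ne j$,

$$\widetilde w_{ij}+\widetilde w_{ji}=w^*_{ij}+w^*_{ji}+O(t^2),\qquad \widetilde w_{ij}\widetilde w_{ji}=O(t^4).$$

For each true edge $(i,j)$, one of these two entries is therefore $w^*_{ij}+O(t^2)$ and the other is $O(t^3)$. Taking $A>2C_1$ forces the true direction on the three edges of weight $At$. It remains to decide whether $\widetilde w_{14}$ or $\widetilde w_{41}$ equals $\theta t+O(t^2)$.

*Step 2: a lower bound for the true direction.* Suppose that it is $\widetilde w_{14}$. Apply (7) with $W'=W^*$, and note that $B_{14}=\theta t+A^3t^3$.

The sum in (7) has six terms. Up to factors $1+o(1)$, they are the weights in $\widetilde W$ of the 2-cycles on the four true edges and of the triangles $1\to2\to3\to1$ and $2\to3\to4\to2$. For these six cycles, $\sum(|\zeta|-1)!=8$. By Lemma 2 and Cauchy–Schwarz, with $h=h(\widetilde W)$,

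$$F(\widetilde W)-F(W^*)\ge-(1+o(1))\sqrt{8h}+P(h)\ge-t^4\big(\psi(8)+o(1)\big).\tag{8}$$

*Step 3: a better cyclic matrix.* Define $W$ by $w_{13}=w_{24}=0$ and

$$w_{12}=w_{23}=w_{34}=At,\qquad w_{41}=\theta t,\qquad w_{31}=w_{42}=2pt^2/A^2,$$

$$w_{21}=w_{32}=w_{43}=pt^3/A,\qquad w_{14}=pt^3/\theta.$$

The four 2-cycles have weight $pt^4$, the two triangles above have weight $2pt^4$, and the square $1\to2\to3\to4\to1$ has weight $6pt^4$. The only other cycles are $1\to4\to3\to1$, $1\to4\to2\to1$, $1\to4\to2\to3\to1$ and the reversed square. Their weights are $O(t^8)$. By Lemma 2,

$$\log\det(I-W)=-14pt^4+O(t^8),\qquad h(W)=14p^2t^8+O(t^{16}).$$

Expand $\Theta(W)=I-W-W^\top+WW^\top$. Up to $O(t^3)$ and symmetry, the nonzero entries of $\Theta(W)-\Theta^*$ are

$$(1,1):\,-\theta^2t^2,\qquad(4,4):\,\theta^2t^2,\qquad(1,3):\,-8pt^2/A^2,\qquad(2,4):\,-2pt^2/A^2.$$

Since $\Sigma\to I$, it follows that $D(\Theta(W))\le C_2A^{-4}t^4+o(t^4)$. By (4),

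$$F(W)-F(W^*)\le-t^4\big(\psi(14)-C_2A^{-4}-o(1)\big).$$

Choose $A$ so that $C_2A^{-4}<\min_\beta[\psi(14)-\psi(8)]$. Then (8) contradicts the optimality of the pilot for large $\mu$. Thus $\widetilde w_{41}=\theta t+O(t^2)$, which proves (a).

*Step 4: the square survives.* Let $\lambda\le(\theta t/2)^{1+\gamma}$. On the four edges of the directed square, $|\widetilde w_{ij}|\ge\theta t/2$, so $\lambda c_{ij}\le\theta t/2$.

We have $\ell(\widehat W)\le\ell(0)$ and $\Sigma=I+W^*+W^{*\top}+O(t^2)$, which imply $\widehat W=O(t)$. If $\widehat w_{ij}=0$ on an edge of the square, then

$$R_{ij}(\widehat W)=\Sigma_{ij}+O(t^2)\ge\theta t-O(t^2).$$

This contradicts (3) for large $\mu$. Hence $\widehat W$ contains the square. By Lemma 1, (2) has no acyclic stationary point. This proves (b) for $\gamma\ge1/3$.

**One strong edge.** For $\gamma<1/3$, take two vertices and $w^*_{12}=1$. Then

$$\ell(W)-\ell(W^*)=\tfrac12(w_{12}-1)^2-w_{21}+w_{21}^2.$$

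The choice $w_{12}=1$, $w_{21}=t^4/4$ gives $F(W)-F(W^*)\le-t^4/8$ for large $\mu$, because $\bar P(1/16)<1/8$. Every pilot therefore has $\widetilde w_{21}\ge t^4/8$. Also, $\widetilde w_{12}\to1$ by Theorem 2.

With two vertices, $\widehat w_{ij}\ne0$ exactly when $\lambda c_{ij}<\Sigma_{12}=1$. Both entries are thus nonzero for $\lambda<(8\mu)^{-\gamma}$, and Lemma 1 applies again. ∎

### F. Proof of Theorem 5

Constants may now depend on $W_0$ and $u$. Since $i$ and $j$ have the same parents in $W_0$, they have the same ancestors, and neither is an ancestor of the other.

The limits $\Gamma_\pm$ exist. For a pair already joined by a path in $W_0$, the denominator in $\Gamma$ stays away from zero. For any other pair in the sum, a factor $\epsilon^2$ cancels.

*Step 1: two possibilities.* By Theorem 2, every sequence of pilots has a subsequence along which $(\widetilde W-W_0)/t$ converges, say to $Z$. Put $B_0=(I-W_0)^{-1}$, $Y=B_0Z$ and $a=B_0e_i$.

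Divide $\Theta(\widetilde W)-\Theta^*=O(t^2)$ by $t$ and pass to the limit. Multiplying by $B_0$ on the left and $B_0^\top$ on the right gives

$$Y+Y^\top=u\,(ae_j^\top+e_ja^\top).\tag{9}$$

If $Y_{kl}\ne0$, then $Z_{k'l}\ne0$ for some $k'$ that equals $k$ or descends from $k$ in $W_0$. So $\widetilde W$ has a walk from $k$ to $l$, of length at most $d$, with absolute weight at least a constant times $t$. On the other hand, closed walks of bounded length have weight $O(t^4)$, by Theorem 2 and Lemma 2. It follows that $Y_{kl}Y_{lk}=0$ for all $k,l$, and that $Y_{kl}=0$ whenever $l\leadsto k$ in $W_0$.

We have $a_i=1$, and the other nonzero coordinates of $a$ belong to ancestors of $j$. Thus (9) leaves only

$$Y=uae_j^\top\qquad\text{or}\qquad Y=uae_j^\top-uE_{ij}+uE_{ji}.$$

In the first case $Z_{ij}=u$, and in the second $Z_{ji}=u$. The opposite entry of $\widetilde W$ is $O(t^3)$, because the 2-cycle has weight $O(t^4)$.

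*Step 2: two representations.* Put $W_+=W^*$, $\epsilon=ut$ and $\epsilon'=\epsilon/(1+\epsilon^2)$. The variables

$$N_j'=N_j+\epsilon N_i,\qquad N_i'=N_i-\epsilon'N_j'$$

are uncorrelated, with variances $1+\epsilon^2$ and $(1+\epsilon^2)^{-1}$. Using them as noises rewrites the model with a DAG matrix $W_-=W_0+O(t)$. Its edges are those of $W_0$, together with $j\to i$ of weight $\epsilon'$. We obtain

$$\ell(W_-)-\ell(W_+)=\frac{\epsilon^4}{2(1+\epsilon^2)},\qquad\Gamma(W_\pm)\to\Gamma_\pm.$$

Both representations have $\omega_k=1+O(t^2)$ in (7).

*Step 3: the value of each possibility.* Let $W'$ be $W_+$ or $W_-$. Put $K'=e^{W'\circ W'}$, $\Gamma=\Gamma(W')$ and $\Phi(W')=\ell(W')-t^4\psi(\Gamma)$. Let $p$ correspond to $\Gamma$.

For an upper bound, form $W$ by adding to $W'$ the entries

$$w_{lk}=pt^4B'_{kl}/K'_{kl}\qquad(k\leadsto l\text{ in }W').$$

Cauchy–Schwarz gives $|B'_{kl}|\le C\sqrt{K'_{kl}}$. Also $K'_{kl}\ge t^2/C$, since a path has at most one weak edge. The new entries are therefore $O(t^3)$, and cycles with two or more of them have weight $O(t^6)$. By (7) and Lemma 2,

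$$\ell(W)=\ell(W')-\Gamma pt^4+O(t^6),\qquad h(W)=\Gamma p^2t^8+O(t^{12}).$$

Hence $\min F\le\Phi(W')+o(t^4)$ for both choices of $W'$.

For a lower bound, choose $W'$ to match the case that occurs in Step 1. Then $\widetilde w_e/w'_e\to1$ on every edge $e$ of $W'$. Lemma 2 gives

$$h(\widetilde W)\ge(1-o(1))\sum_{k\leadsto l}K'_{kl}\widetilde w_{lk}^2.$$

By (7) and Cauchy–Schwarz,

$$F(\widetilde W)\ge\ell(W')-(1+o(1))\sqrt{\Gamma\,h(\widetilde W)}+P(h(\widetilde W))\ge\Phi(W')-o(t^4).$$

Finally,

$$\Phi(W_-)-\Phi(W_+)=t^4\Big(\frac{u^4}2-\psi(\Gamma_-)+\psi(\Gamma_+)+o(1)\Big).$$

Under either strict inequality, the case with the larger $\Phi$ cannot occur along any subsequence. ∎

### G. Proof of Theorem 6

Let $D_S$ be the function $D$ with $S$ in place of $\Sigma$. Put $v=2\ell(W)/d$ and $\Xi(W)=\Theta(W)/v$. This $v$ minimizes $D_S(\Theta(W)/v)$ over $v>0$, and

$$D_S(\Xi(W))=\tfrac d2\log v-\log|\det(I-W)|-\tfrac12\log\det S.$$

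Up to a constant, the objective of Step 1 is therefore $D_S(\Xi(W))+\alpha h(W)$.

On a sublevel set, $h$ is bounded. The cycle expansion of the determinant then bounds $|\det(I-W)|$. This in turn bounds $\ell(W)$, and hence $W$. The objective is lower semicontinuous, so a minimizer exists.

Comparison with $W^*$ gives

$$D_S(\Xi(\widetilde W))+\alpha h(\widetilde W)\le D_S(\Theta^*)\le C\eta^2.$$

It follows that $h(\widetilde W)\le C\eta^2$ and $\Xi(\widetilde W)=S^{-1}+O(\eta)=\Theta^*+O(\eta)$. By Lemma 2, $\det(I-\widetilde W)=1+O(\eta)$. Taking the determinant of $\Xi(\widetilde W)$ then gives $v=1+O(\eta)$. Thus $\Theta(\widetilde W)=\Theta^*+O(\eta)$, and Lemma 3 yields $\|\widetilde W-W^*\|\le C\eta^{1/2}$.

Now apply Lemma 4 with $r=\eta^{1/2}$ and $m=2$. Since $\gamma>1$, its condition is $C_0\eta^{(1+\gamma)/2}\le\lambda_n\le1$. This holds with probability tending to one, uniformly over $\mathcal W_b$, which proves uniform acyclicity. For fixed $W^*$, the error bound $C\lambda_n^{1/(1+\gamma)}$ eventually falls below every true edge weight, which proves sparsity.

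For fixed $W^*$, the weights $c_{ij}$ on true edges are $O_p(1)$. On the event that the support is correct, (3) gives $S_{JJ}\widehat W_{Jj}=S_{Jj}+O_p(\lambda_n)$. Let $\mathbb N_j$ be the vector of the $n$ noise values at vertex $j$. Since $\sqrt n\lambda_n\to0$,

$$\sqrt n(\widehat W_{Jj}-W^*_{Jj})=S_{JJ}^{-1}\,n^{-1/2}\mathbb X_J^\top\mathbb N_j+o_p(1).$$

The noise $N_j$ is independent of $X_J$, so the central limit theorem gives the stated limit. ∎
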